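# The exact distribution of the optimum of a linear program with spherically symmetric random data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_1,\dots,a_m$ be independent, spherically symmetric, almost surely nonzero vectors in $\mathbb R^n$, $m\ge n\ge2$. For a unit vector $u$, let $z$ be the supremum of $u^Tx$ under the constraints $a_i^Tx\le1$. We show that $z^2$ is distributed as $\sum_{k=1}^n\theta_k^2/\xi_{(k)}^2$, read as $\infty$ if $\xi_{(n)}\le0$. Here $\xi_{(1)}>\dots>\xi_{(n)}$ are the $n$ largest entries of a single column of the constraint matrix, and $\theta$ is an independent uniform unit vector. The identity extends to the joint distribution of the optimal vertex and the optimal basis. For i.i.d. data whose coordinates have a log-concave density, we deduce a normal approximation of $z^2$ with explicit variance and with error $\mathcal O(n^{-1/2}(1-2n/m)^{-1})$ for all $m>2n$, and a non-normal limit law for $m=2n+\mathcal O(\sqrt n)$. We also prove Küfer's conjecture on the size of the auxiliary constants in his expansion of the expected number of pivot steps.

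**Keywords:** Linear programming, probabilistic analysis, order statistics, central limit theorem, convex hull, stochastic geometry

**Mathematical subject classification:** *Primary:* 90C05 *Secondary:* 60D05, 52A22, 60F05

## 1 Introduction

Borgwardt's analysis of the shadow vertex algorithm [3,4] made linear programs with spherically symmetric data a standard model for average-case questions. Much is known about the effort needed to solve them. Our subject is the solution itself. We consider the problem

$$\max_{x\in X}u^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le1,\ i=1,\dots,m\},\tag{1}$$

where $m\ge n\ge2$ and $u$ is a fixed point of the unit sphere $\mathcal S^{n-1}$. Throughout, the $a_i$ are independent, almost surely nonzero, and invariant in distribution under orthogonal maps. They need not be identically distributed, so arbitrary positive right hand sides are covered by scaling. The polar of $X$ is the polytope $Y:=conv(0,a_1,\dots,a_m)$.

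Let $z\in(0,\infty]$ be the optimal value. If $z<\infty$, there is almost surely a unique optimal vertex $x^*$, and the set $I^*$ of constraints active at $x^*$ has $n$ elements.

The first order behaviour of $z$ in high dimensions is known. Bakhshi, Ostrowski and Tikhomirov [2] proved $z\sim(2\log(m/n))^{-1/2}$ for $n\to\infty$, $m/n\to\infty$, for independent standardized subgaussian entries and a delocalized objective. They examined the fluctuations of $z$ numerically. Abdalla, Vershynin and Zou [1] weakened their assumptions. Stojnic [15] found the limit of $z$ for Gaussian data and fixed $m/n$.

Exact results are available on the polar side, where $z\le1/t$ means $tu\in Y$. Wendel [16] calculated the probability that a random convex hull contains the centre of symmetry. For other points, Jewell and Romano [8] treated the planar case. Kabluchko and Zaporozhets [11] treated Gaussian data, for which they obtained a sum of iterated integrals involving the error function at imaginary arguments. For beta distributions, certain averages of this probability are known [9,10].

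Our starting point is a detail in Küfer's asymptotic expansion [13] of the expected number of pivot steps for data uniform on $\mathcal S^{n-1}$. To find the coefficients, he derives from Wendel's formula the distribution of $\|x^*\|$. The corresponding beta law for the violation probability was later established in great generality by Campi and Garatti [5]. In Küfer's recursion it produces an $(n-1)$-fold convolution [13, (62)], although the vectors of the optimal basis are strongly dependent. We ask whether there are independent random variables behind this convolution, and whether they describe the whole solution of (1).

The answer is yes. In distribution, solving (1) amounts to sorting one column of the constraint matrix. Let $\xi_i$ be the first coordinate of $a_i$, let $\xi_{(1)}>\dots>\xi_{(m)}$ be these numbers in decreasing order, and let $J$ be the set of indices of the $n$ largest. With $\theta$ uniform on $\mathcal S^{n-1}$ and independent of the data, put

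$$\zeta:=\Big(\sum_{k=1}^n\frac{\theta_k^2}{\xi_{(k)}^2}\Big)^{1/2}.\tag{2}$$

**Theorem 1** *The events $z<\infty$ and $\xi_{(n)}>0$ have the same probability. Conditioned on these events, respectively,*

$$(I^*,\ \|x^*\|,\ z)\ \overset{d}{=}\ (J,\ 1/\xi_{(n)},\ \zeta).\tag{3}$$

*For the two-sided constraints $|a_i^Tx|\le1$, the same holds with $|\xi_i|$ in place of $\xi_i$.*

By symmetry, the component of $x^*$ orthogonal to $u$ has a uniform direction, independent of the triple in (3). So the theorem gives the complete distribution of $(I^*,x^*)$. By duality, the two-sided version gives the distribution of the least $\ell_1$-norm of a solution $\lambda$ of $\sum\lambda_ia_i=u$.

One special case is classical. Let $N,N_1,N_2,\dots$ denote independent standard normal variables. For $m=n$ and standard Gaussian data, the dual solution of the two-sided problem is distributed as $\theta/|N|$. The assertion about $z$ then reads $(\sum|\theta_k|)^2/N^2\overset d=\sum\theta_k^2/N_k^2$, which is the stability of Lévy's distribution.

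Theorem 1 says that $Y$ covers each point as often as a certain ellipsoid does. We write $\chi(\cdot)$ for indicators and $t^+$ for $\max(t,0)$.

**Corollary 1** *Let $\mathcal E$ be a centred ellipsoid with semi-axes $\xi_{(1)}^+,\dots,\xi_{(n)}^+$, rotated uniformly at random and independently of the data. For every $y\ne0$,*

$$\mathbf{Pr}(y\in Y)=\mathbf{Pr}(y\in\mathcal E),\tag{4}$$

*and, if $m>n$,*

$$\mathbf{Pr}(y\in conv(a_1,\dots,a_m))=\mathbf E\big(\operatorname{sgn}(\xi_{(1)}\cdots\xi_{(n)})\,\chi(\|y\|\zeta\le1)\big).\tag{5}$$

For $y\to0$, (5) turns into Wendel's formula. For integrable data, integration over $y$ shows that the expected volume of the hull is that of the unit ball times $\mathbf E(\xi_{(1)}\cdots\xi_{(n)})$. This is a form of the volume formulae going back to Efron [7]; see also [12] for a connection with order statistics in the Gaussian case.

The optimal value is concave in the right hand side. So centred noise in the right hand side cannot increase its expectation. In our model, it cannot increase any quantile either.

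**Corollary 2** *Let $n\ge3$, and let $d_1,\dots,d_m$ be positive random variables with mean $1$, independent of each other and of the data. The optimal value under the constraints $a_i^Tx\le d_i$ is stochastically at most $z$.*

Our main application concerns the fluctuations of $z$. We assume for it that the $a_i$ are i.i.d. and that $\xi:=\xi_1$ has a log-concave density $g$. This includes Gaussian data, the uniform distribution in the ball and, for $n\ge3$, the uniform distribution on the sphere. Let $G(h):=\mathbf{Pr}(\xi>h)$. For $p:=n/m<\frac12$, define $h_p>0$ by $G(h_p)=p$, and put

$$\mu:=\mathbf E(\xi^{-2}\mid\xi>h_p),\qquad\sigma^2:=3\,\mathbf{Var}(\xi^{-2}\mid\xi>h_p)+(1-p)(h_p^{-2}-\mu)^2.\tag{6}$$

Let $\Phi$ be the distribution function of $N$.

**Theorem 2** *Let the $a_i$ be i.i.d., and let $\xi$ have a log-concave density $g$, which may depend on $m$ and $n$.*

*(a) There is an absolute constant $c_0$ such that for all $m>2n$*

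$$\sup_{t\in\mathbb R}\Big|\mathbf{Pr}\Big(z^2\le\mu+\frac{\sigma t}{\sqrt n}\Big)-\Phi(t)\Big|\le\frac{c_0}{(1-2n/m)\sqrt n}.\tag{7}$$

*(b) If $n\to\infty$ and $(m-2n)/\sqrt n\to\lambda\in\mathbb R$, then $8g(0)^2\sqrt n/z^2$ converges in distribution to $(\lambda+\sqrt2N)^+$.*

For $n\to\infty$, the bound in (7) tends to zero whenever $(m-2n)/\sqrt n\to\infty$, with no upper restriction on $m$. If this ratio tends to $-\infty$, the program is unbounded with probability tending to one. So the theorem covers the whole range in which a finite optimum has non-vanishing probability. We know of no earlier limit law for the fluctuations of $z$ in growing dimension, even for Gaussian data.

For standard Gaussian data, integration by parts gives

$$\mu=\frac{g(h_p)}{p\,h_p}-1,\qquad\sigma^2=\frac{\mu+1}{h_p^2}-\mu-3\mu^2+(1-p)(h_p^{-2}-\mu)^2.\tag{8}$$

For instance, $m=20n$ gives $\sqrt\mu=0.50402\ldots$, the limit tabulated in [15]. For $p\to0$, the conditional distribution of $h_p(\xi-h_p)$ given $\xi>h_p$ tends to the standard exponential one, with all moments. Hence $\mu\sim h_p^{-2}$ and $\sigma\sim4h_p^{-4}$, where $h_p^2\sim2\log(1/p)$. In the regime $n\to\infty$, $m/n\to\infty$ of [1,2], we thus obtain for Gaussian data

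$$\sqrt n\,\log(m/n)\,\big(z/\sqrt\mu-1\big)\ \overset d\longrightarrow\ N.\tag{9}$$

Finally, we return to the expansion in [13]. Its coefficients are built from the constants

$$K_i:=\mathbf E\Big(\det{}^2(C|\mathbf e)\int_{Y_C}\|c\|^{2i}dc\Big).\tag{10}$$

Here the $n-1$ rows of $C$ are i.i.d. uniform on $\mathcal S^{n-3}$, $Y_C$ is their convex hull, and $\mathbf e$ is the vector of ones. Küfer calculates $K_0,K_1,K_2$ and conjectures, after his equation (65), that $K_i/K_0=\mathcal O(n^{-i})$.

**Theorem 3** *For $n\ge3$ and $i\ge1$,*

$$\frac{K_i}{K_0}\le\frac{2^i\,i!}{(n-1)(n+1)\cdots(n+2i-3)}.\tag{11}$$

*For fixed $i$ and $n\to\infty$, we have $K_i/K_0\sim(2/n)^i$.*

## 2 A representation by order statistics

In this section we prove Theorem 1 and its corollaries. The main work is the case of a single basis. For a regular matrix $A=(a_1|\dots|a_n)^T$, let $x_A:=A^{-1}\mathbf e$, and let $h(A):=1/\|x_A\|$ be the distance from the origin to the hyperplane through its rows. For any matrix $B$, we denote the convex hull of its rows by $Y_B$. Let $\omega_n$ be the surface area of $\mathcal S^{n-1}$.

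Let $\mathcal K$ be the class of continuous functions $k:[0,\infty)\to[0,\infty)$, $k\not\equiv0$, with compact support. For $k\in\mathcal K$, $h>0$ and $\tau\ge0$ we define

$$g_k(h):=\int_{\mathbb R^{n-1}}k(h^2+\|b\|^2)\,db,\qquad G_k(h):=\int_h^\infty g_k(s)\,ds,\tag{12}$$

$$\Lambda_k(h,\tau):=h\int_{(\mathbb R^{n-1})^n}|\det(B|\mathbf e)|\int_{Y_B}\frac{dy}{(h^2+\tau+\|y\|^2)^{n/2}}\ \prod_{i=1}^nk(h^2+\|b_i\|^2)\,dB,\tag{13}$$

where $B$ has the rows $b_1,\dots,b_n$.

Suppose for the moment that the $a_i$ are i.i.d. with density $k(\|a\|^2)$. Then $g_k$ is the density of $\xi_i$ on the positive half-line, and for every Borel set $D\subset(0,\infty)$

$$\mathbf E\Big(\chi\big(u\in cone(Y_A),\,h(A)\in D\big)\,\big(1+\tau(u^Tx_A)^2\big)^{-n/2}\Big)=\int_D\Lambda_k(h,\tau)\,dh.\tag{14}$$

Indeed, the left hand side does not depend on $u$, so we may average over $u\in\mathcal S^{n-1}$. The integrand is then rotation invariant. By the affine Blaschke–Petkantschin formula [14, Theorem 7.2.7], we may put $A=(B|h\mathbf e)$ and replace $dA$ by $\omega_n|\det(B|\mathbf e)|\,dB\,dh$. The unit vectors in $cone(Y_A)$ are $u=(y,h)/\|(y,h)\|$ with $y\in Y_B$. In these coordinates the uniform distribution is $\omega_n^{-1}h\,(h^2+\|y\|^2)^{-n/2}dy$, and $(u^Tx_A)^2=(h^2+\|y\|^2)^{-1}$. This gives (14).

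For $\tau=0$, Küfer's comparison with Wendel's formula [13, Lemma 3] carries over to the class $\mathcal K$. We give the argument in Section 5.1.

**Lemma 1** *For all $k\in\mathcal K$ and $h>0$, we have $\Lambda_k(h,0)=n\,g_k(h)\,G_k(h)^{n-1}$.*

The key observation is that Lemma 1, because it holds for every $k$, already determines $\Lambda_k(h,\tau)$ for every $\tau$. Put

$$\tilde k(s):=k((s-\tau)^+),\qquad\tilde h:=\sqrt{h^2+\tau}.\tag{15}$$

Then $\tilde k\in\mathcal K$ and $\tilde k(\tilde h^2+\|b\|^2)=k(h^2+\|b\|^2)$. Geometrically, every hyperplane section of the density is kept as it is, but moved away from the origin. From (12) and (13) we read off

$$\Lambda_k(h,\tau)=\frac h{\tilde h}\,\Lambda_{\tilde k}(\tilde h,0),\qquad g_{\tilde k}\big(\sqrt{s^2+\tau}\big)=g_k(s)\quad(s>0).$$

We apply Lemma 1 to $\tilde k$ and substitute $\sqrt{s^2+\tau}$ for the variable of integration in $G_{\tilde k}(\tilde h)$. The result is

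$$\Lambda_k(h,\tau)=n\,\frac{g_k(h)}{\sqrt{1+\tau/h^2}}\left(\int_h^\infty\frac{g_k(s)\,ds}{\sqrt{1+\tau/s^2}}\right)^{n-1}.\tag{16}$$

Hence both sides of (14) are equal to

$$\mathbf E\Big(\chi\big(\min_{i\le n}\xi_i\in D\big)\prod_{i=1}^n(1+\tau/\xi_i^2)^{-1/2}\Big).\tag{17}$$

To invert this transform, we use two facts familiar from the theory of Dirichlet means, cf. [6]. Section 5.2 contains their short proofs.

**Lemma 2** *(a) For $\tau,v_1,\dots,v_n\ge0$,*

$$\mathbf E\Big(1+\tau\sum_{i=1}^n\theta_i^2v_i\Big)^{-n/2}=\prod_{i=1}^n(1+\tau v_i)^{-1/2}.\tag{18}$$

*(b) A finite measure $\nu$ on $(0,\infty)$ is determined by the integrals $\int(1+\tau v)^{-n/2}d\nu(v)$, $\tau\ge0$.*

By (14), (17) and Lemma 2, we obtain for all bounded measurable $\varphi$ on $(0,\infty)^2$

$$\mathbf E\Big(\chi(u\in cone(Y_A))\,\varphi\big(h(A),u^Tx_A\big)\Big)=\mathbf E\Big(\chi\big(\min_{i\le n}\xi_i>0\big)\,\varphi\Big(\min_{i\le n}\xi_i,\big(\textstyle\sum_{i\le n}\theta_i^2/\xi_i^2\big)^{1/2}\Big)\Big).\tag{19}$$

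We now remove the restrictions on the data. Both sides of (19) are symmetric $n$-linear functions of the distributions of $a_1,\dots,a_n$. Taking $k=t_1k_1+\dots+t_nk_n$ and comparing the coefficients of $t_1\cdots t_n$, we get (19) for $n$ different densities from $\mathcal K$.

Every spherically symmetric distribution is a weak limit of distributions with such densities. If it has no atom at $0$, it gives measure zero to every affine hyperplane, since $n\ge2$. Let $\varphi$ be bounded and continuous. The left integrand in (19) is continuous at every regular $A$ for which $A^{-T}u$ has no zero coordinate. The right one is continuous wherever no $\xi_i$ vanishes. Both conditions hold almost surely under the limit distributions, so (19) passes to the limit. As bounded continuous functions determine a finite measure, we have shown:

**Lemma 3** *Equation (19) holds for all independent, spherically symmetric, almost surely nonzero $a_1,\dots,a_n$ and all bounded measurable $\varphi$.*

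*Proof of Theorem 1.* Almost surely, any $n$ of the vectors $u,a_1,\dots,a_m$ are linearly independent, and no $n+1$ of the $a_i$ lie on a hyperplane. For $I=\{i_1<\dots<i_n\}$, let $Y_I:=conv(a_i\mid i\in I)$, let $x_I$ solve $a_i^Tx=1$ for $i\in I$, and put

$$h_I:=\min_{i\in I}\xi_i,\qquad\zeta_I:=\Big(\sum_{k=1}^n\theta_k^2/\xi_{i_k}^2\Big)^{1/2},\qquad F_I(t):=\prod_{j\notin I}\mathbf{Pr}(\xi_j<t).$$

By duality, $z<\infty$ and $I^*=I$ hold if and only if $u\in cone(Y_I)$ and $a_j^Tx_I<1$ for all $j\notin I$. Given $(a_i)_{i\in I}$, the second condition has probability $F_I(1/\|x_I\|)$. Thus Lemma 3 gives

$$\mathbf E\big(\chi(z<\infty,\,I^*=I)\,\varphi(1/\|x^*\|,z)\big)=\mathbf E\big(\chi(h_I>0)\,F_I(h_I)\,\varphi(h_I,\zeta_I)\big).\tag{20}$$

On the other hand, $F_I(h_I)$ is the probability of $J=I$ given $(\xi_i)_{i\in I}$. Since the coordinates of $\theta$ are exchangeable, the right hand side of (20) equals $\mathbf E(\chi(\xi_{(n)}>0,\,J=I)\,\varphi(\xi_{(n)},\zeta))$. This proves the one-sided statement.

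For two-sided constraints, each $I$ comes with $2^n$ choices of signs, which contribute equally, and $F_I(t)$ becomes $\prod_{j\notin I}\mathbf{Pr}(|\xi_j|<t)$. The resulting factor $2^n\chi(h_I>0)$ in (20) has the effect of replacing $\xi_i$ by $|\xi_i|$ for $i\in I$. The rest is unchanged. ∎

*Proof of Corollary 1.* Take $u=y/\|y\|$. Then $y\in Y$ means $\|y\|z\le1$, and (4) follows from Theorem 1.

If the ray $\mathbb R^+u$ meets $conv(a_1,\dots,a_m)$, it leaves this polytope through a facet $Y_I$ with $a_j^Tx_I<1$ for all $j\notin I$. Unless it starts inside, it enters through a facet $Y_I$ with $a_j^Tx_I>1$ for all $j\notin I$. In either case the crossing point has norm $1/u^Tx_I$. We subtract the probability that $y$ precedes the entry point from the probability that it precedes the exit point. By Lemma 3, the left hand side of (5) is therefore

$$\sum_I\mathbf E\Big(\chi(h_I>0,\ \|y\|\zeta_I\le1)\,\big(F_I(h_I)-F_I(-h_I)\big)\Big).\tag{21}$$

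The right hand side of (5) is

$$\sum_I\mathbf E\Big(\chi(\|y\|\zeta_I\le1)\,F_I(h_I)\prod_{i\in I}\operatorname{sgn}\xi_i\Big).$$

In each summand, reverse the sign of the $\xi_i$, $i\in I$, of least modulus. This preserves the distribution and $\zeta_I$, and it reverses the product of the signs. It changes $h_I$ only if the other $n-1$ entries are positive. All other contributions cancel, and (21) remains. ∎

*Proof of Corollary 2.* For $n\ge3$, a coordinate of a uniform point on a sphere has a non-increasing density on $[0,\infty)$. So $t\mapsto\mathbf{Pr}(\xi_i>t)$ is convex there, and Jensen's inequality gives $\mathbf{Pr}(\xi_i/d_i>t)\ge\mathbf{Pr}(\xi_i>t)$ for $t\ge0$. Now apply Theorem 1 to the data $a_i$ and $a_i/d_i$, and note that $\sum_k\theta_k^2/(\xi_{(k)}^+)^2$ is non-increasing in each $\xi_i^+$. ∎

## 3 The determination of the limit laws

We turn to Theorem 2 and begin with part (a). In its proof, all $\mathcal O$-constants are absolute. Put

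$$\delta:=1-2p,\qquad\kappa:=7/\delta,\qquad\varepsilon:=\kappa/\sqrt n,\qquad L:=\log(1/(2p))\ge\delta.$$

We must show that the left hand side of (7) is $\mathcal O(\varepsilon)$, and we may assume $\varepsilon\le1$.

For $s>-L$, define $H(s)>0$ by $G(H(s))=pe^{-s}$. With a standard exponential variable $\eta$, let

$$Q(s):=H(s)^{-2},\qquad M(s):=\mathbf E\,Q(s+\eta),\qquad D(s)^2:=\mathbf{Var}\,Q(s+\eta).\tag{22}$$

Integration by parts gives $M'=M-Q$. So (6) reads

$$\mu=M(0),\qquad\sigma^2=3D(0)^2+(1-p)M'(0)^2.\tag{23}$$

Log-concavity enters only through the following estimates, which are proved in Section 5.3.

**Lemma 4** *For $|s|\le1/\kappa$,*

$$\Big|\log\frac{D(s)}{D(0)}\Big|\le\kappa|s|,\qquad\Big|\log\frac{M'(s)}{M'(0)}\Big|\le\kappa|s|,\tag{24}$$

$$(Q(s)-M(s))^2=\mathcal O(\kappa D(s)^2),\qquad\mathbf E|Q(s+\eta)-M(s)|^3=\mathcal O(\kappa D(s)^3).\tag{25}$$

The variables $-\log G(\xi_i)$ are i.i.d. standard exponential. By the lack of memory, the $n$-th largest of them is distributed as $\sum_{j=n}^m\eta_j'/j$ with i.i.d. standard exponential $\eta'_j$. The excesses of the $n-1$ larger ones over it, taken in random order, are i.i.d. standard exponential variables $\eta_1,\dots,\eta_{n-1}$, independent of it. We put $\eta_n:=0$ and $T:=\log(p/G(\xi_{(n)}))$. By Theorem 1, $z^2$ is distributed as $Z(T)$, where

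$$Z(s):=\sum_{k=1}^n\theta_k^2\,Q(s+\eta_k)\quad\text{for }s>-L,\qquad Z(s):=\infty\quad\text{otherwise}.\tag{26}$$

For fixed $s$, the Berry–Esseen theorem leads to the next lemma; see Section 5.4.

**Lemma 5** *Uniformly for $|s|\le1/\kappa$ and $v\in\mathbb R$,*

$$\mathbf{Pr}(Z(s)\le v)=\Phi\Big(\frac{\sqrt n\,(v-M(s))}{\sqrt3\,D(s)}\Big)+\mathcal O(\varepsilon).\tag{27}$$

It remains to average over $T\overset d=\log p+\sum_{j=n}^m\eta'_j/j$. Put $\nu^2:=(1-p)/n$, so that $\frac1{2n}\le\nu^2\le\frac1n$. Then $\mathbf E\,T=\mathcal O(1/n)$ and $\mathbf{Var}\,T=\nu^2+\mathcal O(n^{-2})$. The third absolute central moments of the summands add up to $\mathcal O(n^{-2})$. Hence, by the Berry–Esseen theorem and Markov's inequality,

$$\mathbf{Pr}(T\le s)=\Phi(s/\nu)+\mathcal O(n^{-1/2}),\qquad\mathbf{Pr}(|T|>1/\kappa)\le\kappa\,\mathbf E|T|=\mathcal O(\varepsilon).\tag{28}$$

Let $\psi(s):=(M(s)-\mu)/M'(0)$ for $|s|\le1/\kappa$, and continue $\psi$ to $\mathbb R$ with slope one. It is an increasing bijection, and (24) gives $|\log(\psi(s)/s)|\le\min(1,\kappa|s|)$ for $s\ne0$. Consequently

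$$\Phi(\psi(s)/\nu)-\Phi(s/\nu)=\mathcal O\Big(\frac{\kappa s^2}{\nu}\exp\Big(-\frac{s^2}{2e^2\nu^2}\Big)\Big)=\mathcal O(\kappa\nu).$$

By (28), the distribution functions of $\psi(T)$ and $\nu N$ therefore differ by $\mathcal O(\varepsilon)$.

We have $|\Phi(\rho t)-\Phi(t)|\le|\log\rho|$ for all $\rho>0$ and all $t$. So, by (24), replacing $D(s)$ by $D(0)$ in (27) costs at most $\kappa|s|$. Together with (28), this gives

$$\mathbf{Pr}(z^2\le v)=\mathbf{Pr}\Big(\mu+M'(0)\psi(T)+\sqrt{3/n}\,D(0)N\le v\Big)+\mathcal O(\varepsilon),\tag{29}$$

with $N$ independent of $T$. Conditioning on $N$, we may replace $\psi(T)$ by $\nu N_1$ at a further cost of $\mathcal O(\varepsilon)$. By (23), the resulting variable is normal with mean $\mu$ and variance $\sigma^2/n$. This proves (a).

For (b), we scale the data so that $g(0)=1$; this does not change $g(0)/z$. The density $g$ is non-increasing on $[0,\infty)$, and the hazard rate $g/G$ is non-decreasing. Thus

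$$1\ge g(x)\ge2G(x)\ge1-2x\qquad(x\ge0).\tag{30}$$

The variable $G(\xi_{(n)})$ has the beta distribution with parameters $n$ and $m-n+1$. So $4\sqrt n\,(\frac12-G(\xi_{(n)}))$ tends in distribution to $\lambda+\sqrt2N$. By (30) and symmetry, so does $4\sqrt n\,\xi_{(n)}$.

Fix $\gamma\in(0,1)$, and condition on $\xi_{(n)}=h$ with $\gamma\le\sqrt n\,h\le1/\gamma$. Then

$$h\zeta^2\overset d=\frac{\theta_n^2}h+\sum_{k<n}\theta_k^2V_k,\tag{31}$$

where the $V_k$ are independent copies of $h/\xi^2$ given $\xi>h$. By (30), they have mean $2+\mathcal O(h\log(1/h))$ and second moment $\mathcal O(1/h)$. Since $\mathbf E\,\theta_n^2=1/n$, $\mathbf E\,\theta_k^4\le3/n^2$ and $nh\to\infty$, the expression (31) tends to $2$ in probability, uniformly in $h$.

The limit distribution of $\sqrt n\,\xi_{(n)}$ has no atom at $0$, so we may let $\gamma\to0$. By Theorem 1, $8\sqrt n/z^2$ has the same limit distribution as $4\sqrt n\,\xi_{(n)}^+$. This proves (b). ∎

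## 4 The constants of the pivot step expansion

Let $n\ge3$, and let the data be uniform on $\mathcal S^{n-1}$. Normalizing the measure in (10), we obtain a random point $c$ of the unit ball with $\mathbf E\|c\|^{2i}=K_i/K_0$. Let $x$ and $r$ have densities on $[0,1]$ proportional to $x^{n-2}$ and $r^2(1-r^2)^{(n^2-2n-2)/2}$, with $x,r,c$ independent. Put

$$W:=x^2\big(r^2+(1-r^2)\|c\|^2\big).\tag{32}$$

In this notation, Lemma 2 and equation (48) of [13] state that the measure $\mathbf{Pr}(u\in cone(Y_A),\,h(A)\in\cdot\,)$ has a density on $(0,1)$ proportional to

$$h\,(1-h^2)^{(n^2-n-2)/2}\ \mathbf E\big(h^2+(1-h^2)W\big)^{-n/2}.\tag{33}$$

By our Lemma 3, or by Lemma 3 of [13], this density is also $n\,g\,G^{n-1}$, where $g(h)$ is proportional to $(1-h^2)^{(n-3)/2}$.

Let $\beta,\beta_1,\dots,\beta_{n-1}$ be i.i.d. beta variables with parameters $1$ and $\frac{n-1}2$, independent of $\theta$. The substitution $t^2=h^2+(1-h^2)\beta$ in $G(h)=\int_h^1g(t)\,dt$ shows that $G(h)$ is proportional to

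$$(1-h^2)^{(n-1)/2}\ \mathbf E\big(h^2+(1-h^2)\beta\big)^{-1/2}.$$

We compare the two expressions for the density and put $\tau=(1-h^2)/h^2$. This gives

$$\mathbf E(1+\tau W)^{-n/2}=\big(\mathbf E(1+\tau\beta)^{-1/2}\big)^{n-1},$$

where the constant factor is fixed by letting $\tau\to0$. By Lemma 2,

$$x^2\big(r^2+(1-r^2)\|c\|^2\big)\ \overset d=\ \sum_{k=1}^{n-1}\theta_k^2\beta_k.\tag{34}$$

The $\beta_k$ are the independent variables behind Küfer's convolution. Taking expectations in (34), we recover his value $K_1/K_0=(2n-3)/n^2$.

*Proof of Theorem 3.* Jensen's inequality in (34) gives

$$\mathbf E\,W^i\le\mathbf E\,\beta^i=\frac{2^i\,i!}{(n+1)(n+3)\cdots(n+2i-1)}.\tag{35}$$

As $W\ge x^2\|c\|^2$ and $\mathbf E\,x^{2i}=\frac{n-1}{n+2i-1}$, this proves (11).

By (34), $nW$ has mean $2\frac{n-1}{n+1}$. Conditioning on $\theta$ shows that its variance is

$$(n-1)\,\mathbf E\,\theta_1^4\ \mathbf{Var}(n\beta)+(\mathbf E\,n\beta)^2\,\mathbf{Var}\,\theta_n^2=\mathcal O(1/n).$$

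By (35), each moment of $nW$ is bounded in $n$. Hence $\mathbf E(nW)^i\to2^i$. Since $\mathbf E\,x^{2i}\to1$, the $L^i$-norm of $n(r^2+(1-r^2)\|c\|^2)$ tends to $2$.

This variable differs from $n\|c\|^2$ by at most $nr^2$. As $r^2$ is a beta variable with parameters $\frac32$ and $\frac{n^2-2n}2$, the $L^i$-norm of $nr^2$ tends to zero. Minkowski's inequality now gives $n^iK_i/K_0\to2^i$. ∎

## 5 Proofs of the remaining lemmata

### 5.1 Proof of Lemma 1

Both sides are homogeneous of degree $n$ in $k$. So we may assume that $k(\|a\|^2)$ is the density of i.i.d. vectors $a_0,a_1,a_2,\dots$. Wendel's theorem [16] states that

$$\mathbf{Pr}(0\notin conv(a_0,\dots,a_m))=2^{-m}\sum_{j<n}\binom mj.\tag{36}$$

The probability that (1) is bounded does not depend on $u$, so we may take $u=-a_0/\|a_0\|$. Then (36) is the probability of $z=\infty$. It is also the probability that fewer than $n$ of $\xi_1,\dots,\xi_m$ are positive. Hence $\mathbf{Pr}(z<\infty)=\mathbf{Pr}(\xi_{(n)}>0)$.

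We express the left probability as a sum over the possible optimal bases, using (14) with $\tau=0$. We express the right one by the density of $\xi_{(n)}$. After cancelling $\binom mn$, we obtain for all $m\ge n$

$$\int_0^\infty(1-G_k(h))^{m-n}\big(\Lambda_k(h,0)-n\,g_k(h)G_k(h)^{n-1}\big)\,dh=0.\tag{37}$$

Let $\varrho^2$ be the largest point of the support of $k$. The second factor in (37) is integrable, is continuous for $h>0$, and vanishes for $h\ge\varrho$. On $[0,\varrho]$ the function $G_k$ is continuous and strictly decreasing, so the polynomials in $1-G_k$ are dense in $C[0,\varrho]$. Thus the second factor vanishes identically. ∎

### 5.2 Proof of Lemma 2

Consider the volume of the ellipsoid $\{x\mid\sum(1+\tau v_i)x_i^2\le1\}$, divided by that of the unit ball. Polar coordinates give the left hand side of (18), and the product of the semi-axes is the right hand side. This proves (a).

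The integrals in (b) form the Laplace transform of the multiplicative convolution of $\nu$ with the gamma distribution of shape $n/2$. So they determine this convolution, and with it the function

$$t\mapsto\frac{\Gamma(n/2+\mathrm it)}{\Gamma(n/2)}\int v^{\mathrm it}\,d\nu(v),\qquad t\in\mathbb R.$$

The gamma function has no zeros. Hence the Fourier transform of the image of $\nu$ under the logarithm is determined, and so is $\nu$. ∎

### 5.3 Proof of Lemma 4

The tail $G$ of a log-concave density is log-concave. So $H$, the inverse of $\log(p/G)$, is increasing and concave, with limit $0$ at $-L$. In particular, $H'$ is non-increasing and $H'(s)/H(s)\le1/(s+L)$. On the other hand, $e^sH'(s)=p/g(H(s))$ is non-decreasing. Since $1+6/\delta\le\kappa$, the function $w:=-Q'=2H'/H^3$ satisfies

$$e^{-\kappa(s'-s)}\le\frac{w(s')}{w(s)}\le1\qquad\text{for }-\delta/2\le s\le s'.\tag{38}$$

With an independent copy $\eta'$ of $\eta$, we have

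$$-M'(s)=\mathbf E\,w(s+\eta),\qquad D(s)^2=\frac12\,\mathbf E\Big(\int_\eta^{\eta'}w(s+t)\,dt\Big)^2.\tag{39}$$

As $1/\kappa<\delta/2$, (24) follows from (38) and (39).

For (25), let $R(t):=Q(s)-Q(s+t)$. This function is increasing and concave with $R(0)=0$, so $R(\eta)\le R(1)\max(1,\eta)$. By (38),

$$R\Big(\frac1{4\kappa}\Big)\le\frac{w(s)}{4\kappa},\qquad R(1)\ge R\Big(\frac1\kappa\Big)\ge(1-e^{-1})\frac{w(s)}\kappa,$$

and therefore $R(\frac1{4\kappa})\le\frac12R(1)$. Restricting (39) to the event $\eta\le\frac1{4\kappa}$, $\eta'\ge1$, we obtain $R(1)^2=\mathcal O(\kappa D(s)^2)$.

Now $Q(s)-M(s)=\mathbf E\,R(\eta)=\mathcal O(R(1))$, which gives the first estimate in (25). The variable $U:=Q(s+\eta)-M(s)$ satisfies $\mathbf E\,U^4=\mathcal O(R(1)^4)$. By the Cauchy–Schwarz inequality,

$$\mathbf E|U|^3\le D(s)\,(\mathbf E\,U^4)^{1/2}=\mathcal O(\kappa D(s)^3).\qquad∎$$

### 5.4 Proof of Lemma 5

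We abbreviate

$$D:=D(s),\qquad\Delta:=v-M(s),\qquad t:=\frac{\sqrt n\,\Delta}{\sqrt3\,D},\qquad U_k:=Q(s+\eta_k)-M(s).$$

Note that $U_n$ is a constant, with $U_n^2=\mathcal O(\kappa D^2)$ by (25). Writing $\theta_k^2=N_k^2/\sum_{j\le n}N_j^2$, we see that $Z(s)\le v$ is the event

$$\sum_{k=1}^nN_k^2(U_k-\Delta)\le0.\tag{40}$$

The summands are independent. Their sum has mean $U_n-n\Delta$ and variance

$$V^2=(n-1)(3D^2+2\Delta^2)+2(U_n-\Delta)^2.$$

By (25) and $\kappa\le\sqrt n$, their third absolute central moments add up to $\mathcal O(n(\kappa D^3+|\Delta|^3))=\mathcal O(\varepsilon V^3)$. Moreover, $U_n/V=\mathcal O(\varepsilon)$. By the Berry–Esseen theorem for independent summands, the event (40) thus has probability

$$\Phi(n\Delta/V)+\mathcal O(\varepsilon)=\Phi(t/\rho)+\mathcal O(\varepsilon),\qquad\rho^2:=\frac{V^2}{3nD^2}.$$

Here $\rho^2\ge\frac12$ and $\rho^2=1+\mathcal O((\kappa+t^2)/n)$.

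If $t^2\le n$, then $\rho$ is bounded by an absolute constant. The mean value theorem and the decay of the normal density give $\Phi(t/\rho)-\Phi(t)=\mathcal O(\kappa/n)$. If $t^2>n$, then $t$ and $t/\rho$ have the same sign, and both have modulus at least a constant multiple of $\sqrt n$. The difference is then $\mathcal O(1/n)$. In both cases (27) follows. ∎

## References

[1] Abdalla, P., Vershynin, R., Zou, G.: *Feasibility correction in linear programs.* arXiv:2609.36192 (2026)

[2] Bakhshi, M., Ostrowski, J., Tikhomirov, K.: *On the optimal objective value of random linear programs.* arXiv:2401.17530 (2024)

[3] Borgwardt, K. H.: *The simplex method: A probabilistic analysis.* Springer, Berlin (1987)

[4] Borgwardt, K. H.: *A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes.* Math. Oper. Res. **24** (1999) 544-603

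[5] Campi, M. C., Garatti, S.: *The exact feasibility of randomized solutions of uncertain convex programs.* SIAM J. Optim. **19** (2008) 1211-1230

[6] Cifarelli, D. M., Regazzini, E.: *Distribution functions of means of a Dirichlet process.* Ann. Statist. **18** (1990) 429-442

[7] Efron, B.: *The convex hull of a random set of points.* Biometrika **52** (1965) 331-343

[8] Jewell, N. P., Romano, J. P.: *Coverage problems and random convex hulls.* J. Appl. Probab. **19** (1982) 546-561

[9] Kabluchko, Z., Schange, P.: *Expected hyperbolic volumes of random beta polytopes.* arXiv:2604.27793 (2026)

[10] Kabluchko, Z., Steigenberger, D. A.: *Beta polytopes and beta cones: An exactly solvable model in geometric probability.* arXiv:2503.22488 (2025)

[11] Kabluchko, Z., Zaporozhets, D.: *Absorption probabilities for Gaussian polytopes and regular spherical simplices.* arXiv:1704.04968 (2017)

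[12] Kabluchko, Z., Zaporozhets, D.: *Expected volumes of Gaussian polytopes, external angles, and multiple order statistics.* arXiv:1706.08092 (2017)

[13] Küfer, K.-H.: *An improved asymptotic analysis of the expected number of pivot steps required by the simplex algorithm.* Preprint 262, Fachbereich Mathematik, Universität Kaiserslautern (1995)

[14] Schneider, R., Weil, W.: *Stochastic and integral geometry.* Springer, Berlin (2008)

[15] Stojnic, M.: *Exact objectives of random linear programs and mean widths of random polyhedrons.* arXiv:2403.03637 (2024)

[16] Wendel, J. G.: *A problem in geometric probability.* Math. Scand. **11** (1962) 109-111
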